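# Estimation in the Regression Discontinuity Model with an Unknown Lipschitz Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Porter (2003) derived the optimal convergence rate for a regression discontinuity effect at a known cut-off, and suggested that estimating an unknown cut-off or frontier would be harmless. I derive the optimal rate when the frontier is an unknown Lipschitz graph in $d\ge2$ covariates. The result is uniform over effect sizes and sharp up to factors $n^{o(1)}$. The conditional mean is a function of Hölder smoothness $p$ plus a constant jump. The errors are sub-Gaussian with unknown distribution, and the covariate density is bounded away from zero and infinity. The optimal rate for the absolute size of the jump is $n^{-r}$, where

$$r=\max\Big\{\frac{p}{2p+d},\ \frac{2p-1}{4p+d}\Big\}.$$

The density is assumed known only when $p(d-2)>d$ and $p\le d/4$, which requires $d\ge7$. If $p(d-2)\le d$, the same rate holds for the signed effect, and pooling data along the frontier cannot improve the exponent. Otherwise the rate is attained by a quadratic estimator that never locates the frontier. The lower bound hides a random frontier in a random smooth background by matching moments one scale at a time.

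*Keywords:* Regression Discontinuity Design, Unknown Frontier, Optimal Convergence Rate

*JEL Classification:* C13, C14

## 1 Introduction

The regression discontinuity [RD] design measures a treatment effect by a jump in a conditional expectation. Sometimes the location of the jump must itself be learned from the outcomes. Card, Mas, and Rothstein (2008), for instance, study neighborhood tipping at a minority share that is not known in advance. Lee and Wang (2023) let the tipping point vary with another covariate, which turns the cut-off into a frontier. The same problem arises when eligibility depends on several scores through an undisclosed rule and treatment is not recorded.

For a scalar covariate and a known cut-off, Porter (2003) showed that the optimal rate is $n^{-p/(2p+1)}$. His section 5 considers a constant jump along a frontier. It also argues that an unknown cut-off or frontier is estimated too quickly to affect estimation of the jump. Porter and Yu (2015) develop the scalar case. The argument presumes that the jump is large enough to reveal its own location. An optimal rate in the sense of Stone (1980) must hold over all effect sizes, including the small ones that matter for testing whether there is an effect.

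In this paper, I find that rate for an unknown Lipschitz frontier, in every dimension $d\ge2$ and for every $p>0$. Write

$$r_1=\frac{p}{2p+d},\qquad r_2=\frac{2p-1}{4p+d},\qquad r=\max\{r_1,r_2\}. \tag{1}$$

Suppose the jump is constant, the rest of the conditional mean is smooth across the frontier, the errors are sub-Gaussian, and the covariate density is bounded above and below. Then $r$ is the optimal exponent for the absolute size of the jump. (For certain $p$ when $d\ge7$, the upper bound uses a known density.) Since $r<p/(2p+1)$, an unknown frontier always costs a power of $n$ relative to Porter's rate. There are two regimes.

When $p(d-2)\le d$, which includes every model with two covariates, $r=r_1$. This is Stone's exponent for a $d$-variate regression function at a single point. It is attained from one thin column of the data, so knowing that the effect is the same along the whole frontier does not improve it. With $p=d=2$, the exponent falls from $2/5$ to $1/3$.

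When $p(d-2)>d$, we have $r=r_2>r_1$. Pooling now helps, and it can be done without estimating the frontier.

Several literatures are related. Cattaneo, Titiunik, and Yu (2025) survey RD estimation with a known frontier. Korostelev and Tsybakov (1993) and Henneuse (2024) give rates for locating an edge when the jump is bounded away from zero. Gunsilius and Van Dijcke (2023) estimate jump locations and sizes jointly. Lee and Wang (2023) allow a nonparametric frontier between parametric regimes. These papers do not give an optimal rate over all jump sizes.

The closest lower bounds concern faint curves in pure noise. They are due to Arias-Castro, Candès, Helgason, and Zeitouni (2008) and Arias-Castro, Candès, and Durand (2011), and the latter authors leave the extension to surfaces open. Testing against pure noise could not give the present result in general, because the unknown smooth part of the regression function determines where the regimes meet.

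The proof draws on three existing ideas. The first is multiscale unpredictable paths (Benjamini, Pemantle, and Peres 1998). The second is moment matching (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). The third is scale-by-scale cumulant expansion with counterterms, from mathematical physics (Benfatto et al. 1978). The new step is to show that every required counterterm can be produced by a prior on smooth functions.

Section 2 describes the model and section 3 gives two estimators. Section 4 establishes their optimality. Section 5 discusses extensions, and section 6 concludes.

## 2 Regression Discontinuity Models with an Unknown Frontier

Let $k=d-1$ and write the covariate as $x=(z,t)\in[0,1]^k\times[0,1]$. The model is

$$y=m(x)+\alpha\,\mathbf 1\{t\ge g(z)\}+\varepsilon,\qquad E(\varepsilon|x)=0. \tag{2}$$

Only $(y,x)$ is observed, and $m$, $g$ and $\alpha$ are unknown. This is the sharp design with a common treatment effect (Hahn, Todd, and Van der Klaauw 2001). The function $m$ is the expected untreated outcome. It is smooth across the frontier, as in Porter's Assumption 2(b).

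I consider both $\alpha$ and the jump size $|\alpha|$. The two targets are equivalent when the sign of the effect is known. If one does not know which side is treated, only $|\alpha|$ is identified.

As a benchmark, suppose $g$ and the covariate density $f_0$ are known. Take a bounded, compactly supported kernel $\psi$ that annihilates polynomials of degree less than $p$ and has $\int_0^\infty\psi=1$. The sample average of $y\,\psi((t-g(z))/h)/(hf_0(x))$ has bias $O(h^p)$ and variance $O(1/(nh))$. Porter's rate is therefore attainable in every dimension when the frontier and density are known.

## 3 Estimators

### 3.1 Assumptions

The Hölder norm of order $p$ is the smallest constant that bounds all derivatives up to order $\lceil p\rceil-1$ and also the $(p-\lceil p\rceil+1)$-Hölder constants of the highest of them. Fix $p,L>0$ and $\bar f,\sigma\ge1$.

**Assumption 1** *The function $m$ has Hölder norm at most $L$, and $|\alpha|\le1$. The frontier $g:[0,1]^k\to[1/4,3/4]$ is Lipschitz with constant $L$.*

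The frontier may have corners, as those of multi-score and geographic designs often do.

**Assumption 2** *The observations $(y_i,x_i)_{i\le n}$ are i.i.d., and $x$ has a density $f_0$ on $[0,1]^d$ with $1/\bar f\le f_0\le\bar f$.*

**Assumption 3** *$E(e^{u\varepsilon}|x)\le e^{\sigma^2u^2/2}$ for all real $u$.*

The density need not be smooth. The error distribution may be discrete and may depend on $x$. Let $\Theta$ be the set of specifications of (2) that satisfy Assumptions 1–3.

Partition $[0,1]^d$ into cubes of side $h$, where $1/h$ is an integer. A *column* is the stack of cubes above one cell of $[0,1]^k$, and its cubes are indexed by height $j$. Put

$$N=\lceil L\sqrt k\rceil+2,\qquad D=2N+1,\qquad \ell=\lceil p\rceil+1 .$$

In each column, the cubes that meet the frontier lie in a run of $N$ consecutive cubes.

### 3.2 Local Polynomial Estimation

Fix one column. Let $\hat P_j$ be the least squares polynomial of degree $\lceil p\rceil-1$ fitted in cube $j$, with $\hat P_j=0$ if the fit is not unique. Let $C_j$ be the value of $\hat P_{j+D}-\hat P_{j-D}$ at the center of cube $j$. Take the median of every window of $2N+1$ consecutive contrasts $C_j$, and let $\tilde\alpha$ be the median with the largest absolute value.

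**Theorem 1** *Suppose Assumptions 1–3 hold and $h\asymp(\ln n/n)^{1/(2p+d)}$. Then, uniformly over $\Theta$,*

$$\tilde\alpha-\alpha=O_p\big((\ln n/n)^{r_1}\big).$$

PROOF: see Appendix A □

This is a standard type of jump estimator. The proof also covers $d=1$, so an unknown scalar cut-off costs at most a logarithm. For $d\ge2$ the estimator discards almost all of the sample, and one would expect to improve on it easily.

### 3.3 Quadratic Estimation

One can pool columns without knowing where the frontier crosses them by estimating $\alpha^2$. Müller and Stadtmüller (1999) used squared differences in this way to estimate the sum of squared jumps of a scalar regression function.

Split the sample in half. In each column, let $Z_j$ and $Z_j'$ estimate the average of $E(y|x)$ over cube $j$ from the two halves. If $f_0$ is known, use the half-sample mean of $y\mathbf 1\{x\in\text{cube}\}/(h^df_0(x))$. Otherwise use the average of the fitted polynomial over the cube. Define

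$$U_j=\sum_{l=0}^{\ell}(-1)^l\binom{\ell}{l}\big(Z_{j+lD+1}-Z_{j+lD}\big),\qquad V_j=\sum_{l=0}^{\ell}(-1)^l\binom{\ell}{l}\big(Z'_{j-lD+N+1}-Z'_{j-lD-N}\big),$$

and

$$W=h^k\sum_{\text{columns}}\sum_jU_jV_j,\qquad \hat a=\sqrt{\max\{W,0\}} .$$

The inner sum is over all $j$ for which both factors are defined. Both filters remove polynomial trends. They extend in opposite directions, which makes the jump contribute exactly $\alpha^2$ to $W$ whatever the shape of the frontier.

**Theorem 2** *Suppose Assumptions 1–3 hold, $p>1/2$, and $h\asymp n^{-2/(4p+d)}$. If $f_0$ is known, or if $p>d/4$, then uniformly over $\Theta$,*

$$\hat a-|\alpha|=O_p(n^{-r_2}).$$

PROOF: see Appendix A □

The bandwidth is the usual one for nonparametric quadratic tests (Ingster and Suslina 2003). The leading bias of $W$ has order $h^{2p-1}$. The jump occupies a bounded number of cubes in each column, while $m$ can contribute $h^{2p}$ from each of the $1/h$ cubes.

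## 4 Optimal Rates of Convergence

Call $r$ the *optimal exponent* for a parameter $\tau(\theta)$ if, for every $\delta>0$,

$$\lim_{n\to\infty}\inf_{\check\tau}\sup_{\theta\in\Theta}P_\theta\big(|\check\tau-\tau(\theta)|>n^{-r-\delta}\big)=1 \tag{3}$$

and

$$\lim_{n\to\infty}\inf_{\check\tau}\sup_{\theta\in\Theta}P_\theta\big(|\check\tau-\tau(\theta)|>n^{-r+\delta}\big)=0. \tag{4}$$

The infima are over all estimators. This is Stone's criterion with factors $n^{o(1)}$ ignored. The main result shows that smaller jumps cannot even be detected.

**Theorem 3** *Let $d\ge2$, $p>0$, $\delta>0$, and $0\le\alpha_n\le n^{-r-\delta}$, with $r$ given by (1). Fix any density $f_0$ satisfying Assumption 2. There are two sequences of priors on $\Theta$, one with $\alpha=0$ and one with $\alpha=\alpha_n$, such that the total variation distance between the induced distributions of the sample tends to zero. Under both, $x$ has density $f_0$ and $y\in\{-1,1\}$.*

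PROOF: see Appendix A □

Hence the worst-case power against $\alpha_n$ of any test of no effect is asymptotically no greater than its size.

**Theorem 4** *Let $d\ge2$ and $p>0$, and let $\Theta$ be defined by Assumptions 1–3.*

*(a) The lower bound (3) holds for $\alpha$ and for $|\alpha|$, even if $f_0$ and the sign of $\alpha$ are known.*

*(b) If $p(d-2)\le d$, the optimal exponent for both $\alpha$ and $|\alpha|$ is $\frac{p}{2p+d}$.*

*(c) If $p(d-2)>d$, and either $p>d/4$ or $f_0$ is known, the optimal exponent for $|\alpha|$ is $\frac{2p-1}{4p+d}$.*

PROOF: see Appendix A □

For $d\le6$, the condition $p>d/4$ in part (c) holds automatically.

The intuition for the lower bound is as follows. Consider the part of the jump that varies at scale $h$, within one cube on the frontier. Its signal-to-noise ratio is $s=\alpha\sqrt{nh^d}$. Its amplitude exceeds what $m$ can contain by the factor $K=\alpha/h^p$. The data reveal this feature if $s$ is large, and $m$ can cancel it if $K\le1$. The difficult features have $s\ll1\ll K$. They cannot be cancelled, and their moments add up along the frontier.

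Now randomize the height of the frontier over $M$ cubes. Each cube contains the feature with probability about $1/M$, so $K$ falls to $K/M$. Over a block of $M^d$ cubes, $s$ becomes $sM^{(d-2)/2}$. The product $sK^{(d-2)/2}$ is unchanged. Randomization also creates new features, which are products of old ones, and for these both $s$ and $K$ multiply. So if $sK^{(d-2)/2}$ is small at the start, every feature can be cancelled before it becomes visible. The square of this quantity is

$$n\,\alpha^d\,h^{\,d-p(d-2)}. \tag{5}$$

If $p(d-2)\le d$, then (5) is largest at the coarsest relevant scale, $h=\alpha^{1/p}$, which gives $r_1$. Otherwise it is largest at the finest scale that a quadratic statistic can use, which gives $r_2$.

## 5 Extensions

Many assignment rules are monotone in each score. This restriction does not improve the rate. The construction in Appendix A can start from an affine frontier with small negative slopes instead of a constant one, and its perturbations can have arbitrarily small Lipschitz constant. Every frontier in the prior is then decreasing in each coordinate of $z$.

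The lower bound carries over to any larger model, including models for the average of a heterogeneous effect. The upper bounds need not. Suppose the derivatives of $E(y|x)$ may differ across the frontier, as in part (b) of Porter's Theorem 5. For a small constant $c$, compare

$$c(t-\tfrac12)\mathbf 1\{t\ge\tfrac12\}\qquad\text{and}\qquad c(t-\tfrac12)\mathbf 1\{t\ge\tfrac12+b\}.$$

The jumps are $0$ and $cb$, and the squared $L^2$ distance is $c^2b^3/3$. With binary outcomes these functions are indistinguishable when $nb^3\to0$, so the exponent cannot exceed $1/3$. This is the cube-root phenomenon of Hidalgo, Lee, and Seo (2019). By contrast, $r>1/3$ when $p>d$. Porter's two smoothness classes have the same rate at a known cut-off, but they can have different rates at an unknown frontier.

Three questions remain open here. I do not determine the factors $n^{o(1)}$. I do not determine the rate for the signed effect when $p(d-2)>d$ and the sign is unknown. Finally, the lower bound uses binary outcomes and Lipschitz frontiers, so it does not settle submodels with Gaussian errors or smoother frontiers.

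## 6 Conclusion

An unknown cut-off in one covariate costs at most a logarithm in estimating a common RD effect. An unknown Lipschitz frontier costs a power of $n$. Under the conditions of Theorem 4, the optimal exponent for the size of the jump is the larger of $p/(2p+d)$ and $(2p-1)/(4p+d)$. The first is attained by local polynomials in a single column and the second by a quadratic statistic. No search over frontiers and no use of higher moments can improve on the better of the two exponents.

## A Proofs

Constants implied by $\lesssim$ and $O(\cdot)$, and the phrase "boundedly many", never depend on $n$ or $\theta$.

I use the following standard facts about least squares. Suppose $nh^d$ grows like a positive power of $n$. By Bernstein's inequality and a union bound, with probability tending to one every cube contains $O(nh^d)$ observations. On the same event, its Gram matrix of rescaled monomials has smallest eigenvalue at least a constant times $nh^d$. A fitted value at any point within $O(h)$ of the cube then has the form $\sum w_iy_i$, with $\sum|w_i|\lesssim1$ and $\sum w_i^2\lesssim1/(nh^d)$. The weights reproduce polynomials of degree less than $p$. Whenever least squares is used, I condition on covariates in this event.

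**PROOF OF THEOREM 1:** Let $e=C(\ln n/n)^{r_1}$ with $C$ large. Call $j$ *clean* if neither $j-D$ nor $j+D$ belongs to the run of $N$ cubes containing the frontier. By a Taylor expansion, Assumption 3, and a union bound, the following holds with probability tending to one. Every clean $C_j$ is within $e$ of $\alpha$ if its two cubes are on opposite sides of the frontier, and within $e$ of zero otherwise.

The indices that are not clean form two runs of length $N$. They are separated by $3N+2$ clean indices whose cubes are on opposite sides. Each window therefore contains at most $N$ indices that are not clean, so each median is within $e$ of the segment joining $0$ and $\alpha$. At least one median is within $e$ of $\alpha$. Hence $|\tilde\alpha-\alpha|\le3e$. □

**PROOF OF THEOREM 2:** If $p>d/4$, then $nh^d$ is a positive power of $n$. So in both cases $Z$ and $Z'$ are independent, and their covariance matrices have operator norm $O(v)$, where $v=1/(nh^d)$. In each column,

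$$EZ_j=\bar m_j+O(h^p)+\alpha e_j .$$

Here $\bar m_j$ is the average of $m$ over the cube. The bounded sequence $e_j$ is zero below the run containing the frontier and one above it. The same holds for $Z'$ with a sequence $e'$. The increments of $e$ and of $e'$ each sum to one and are supported on a common set $\mathcal J$ of $N+1$ consecutive indices.

The coefficient of $\alpha^2$ in $\sum_jEU_j\,EV_j$ is a weighted sum over $l,l'$ of

$$\sum_j\big(e_{j+lD+1}-e_{j+lD}\big)\big(e'_{j-l'D+N+1}-e'_{j-l'D-N}\big).$$

The first factor vanishes unless $j+lD\in\mathcal J$. For such $j$, the second factor is one if $l=l'=0$. Otherwise it is zero, because $D>2N$. The coefficient is therefore one.

Both filters map $\bar m_j+O(h^p)$ to a sequence of order $h^p$. They map $e$ and $e'$ to bounded sequences with boundedly many nonzero entries. With $\varrho=h^{p-1/2}\asymp n^{-r_2}$, it follows that

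$$EW=\alpha^2+O(|\alpha|h^p+\varrho^2),$$

$$\operatorname{Var}W\lesssim h^{2k}\big[v^2h^{-d}+vh^{-k}(\alpha^2+\varrho^2)\big]=\frac1{n^2h^{d+2}}+\frac{\alpha^2+\varrho^2}{nh}\lesssim\varrho^4+\alpha^2\varrho^2 .$$

Thus $W-\alpha^2=O_p(\varrho^2+|\alpha|\varrho)$. If $|\alpha|\le\varrho$, use $|\hat a-|\alpha||\le|W-\alpha^2|^{1/2}$. Otherwise use $|\hat a-|\alpha||\le|W-\alpha^2|/|\alpha|$. □

**PROOF OF THEOREM 3:** The proof uses the definitions and lemmas of Appendix B, which can be read first. Write $\alpha=\alpha_n$.

*Step 1: Scales.* By decreasing $\delta$, assume $\delta<1-2r$. Put

$$\bar\alpha=n^{-r-\delta},\qquad\eta=n^{-\delta/3},\qquad\kappa=(d-2)/2,\qquad h_*=n^{-2(1-2r-\delta)/(d+2)} .$$

For a fixed integer $J$, let $M=\lceil h_*^{-1/J}\rceil$ and $h_i=M^{i-J}$ for $0\le i\le J$. Then $h_J=1$ and $h_0\asymp h_*$, so

$$n\bar\alpha^2h_0^d\asymp n^{-\delta}h_0^\kappa. \tag{6}$$

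Choose $J$ so large that $M^{C_0}\le n^{\delta/6}$ for large $n$. The constant $C_0\ge d+p+1$ depends only on $(p,d)$ and is fixed in (7). In particular, $M^d\eta\le\eta^{1/2}$. Implied constants may now depend on $J$ and $\delta$.

Define $s_i=\bar\alpha(nh_i^d)^{1/2}$ and $K_i=\bar\alpha M^{p+1}/h_i^p$. Let $i^*$ be the largest $i$ with $K_i>1$, or $-1$ if there is none. Note that $i^*<J$. I claim that

$$s_iK_i^\kappa\lesssim M^{C_0}n^{-\delta/2}\le\eta\qquad(0\le i\le i^*). \tag{7}$$

Indeed, $(s_iK_i^\kappa)^2=M^{2\kappa(p+1)}\,n\bar\alpha^dh_i^{d-p(d-2)}$.

If $p(d-2)\le d$, use $h_i\le\bar\alpha^{1/p}M^{1+1/p}$ and $n\bar\alpha^{2+d/p}\le n^{-\delta}$.

If $p(d-2)>d$, then $p>1$, $r=r_2$, and the expression is largest at $i=0$. By (6),

$$n\bar\alpha^dh_0^{d-p(d-2)}\asymp n^{-\delta}\big(\bar\alpha^2h_0^{1-2p}\big)^\kappa .$$

This is $O(n^{-\delta})$ because $h_*\ge n^{-2/(4p+d)}$. So (7) holds for a suitable $C_0$.

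*Step 2: The random frontier.* Let $B$ be the tensor product cardinal B-spline of degree $\ell$ on $\mathbb R^k$. A *level $i$ spline* has the form $\sum_{v\in\mathbb Z^k}\beta_vB(z/h_i-v)$. I use three standard facts (de Boor 2001).

- The integer translates of $B$ are nonnegative and sum to one.
- A level $i+1$ spline is a level $i$ spline. Each new coefficient is a convex combination of boundedly many nearby old ones.
- Each coefficient is bounded by a constant times the supremum of the spline's absolute value on the support of its basis function.

Let $c>0$ be a small constant and start from $g_{J+1}\equiv1/2$. Given $g_{i+1}$, let $\beta_{i,v}$ be its level $i$ coefficients, and set

$$u_{i,v}=\Big\lfloor\frac{\beta_{i,v}}{ch_i}\Big\rfloor,\qquad \hat g_i(z)=ch_i\sum_vu_{i,v}B(z/h_i-v),\qquad g_i(z)=\hat g_i(z)+ch_i\sum_v\xi_{i,v}B(z/h_i-v).$$

The $\xi_{i,v}$ are independent and uniform on $\{0,1/M,\dots,1-1/M\}$.

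For the last layer, let $\phi$ be Lipschitz, compactly supported, and equal to one on $[0,1]^k$. With independent uniform variables $\omega_{l,v}$ on $[0,1]$, put

$$g(z)=g_0(z)+ch_0\sum_{l=1}^{\ell}\operatorname{dist}\Big(\sum_v\phi(z/h_0-v)\,\omega_{l,v},\ \mathbb Z\Big).$$

At every $z$, each inner sum is uniform modulo one. Given $g_0$, the variable $(g(z)-g_0(z))/(ch_0)$ is therefore a sum of $\ell$ independent uniforms on $[0,1/2]$. Its distribution function $\Phi$ does not depend on $z$ and has $\lceil p\rceil$ bounded continuous derivatives.

The coefficients of $g_i-g_{i+1}$ are at most $ch_i$ in absolute value. Each layer thus has supremum norm $O(ch_i)$ and Lipschitz constant $O(c)$. Fix $c$ so small that $g$ always satisfies Assumption 1.

Two properties of the integers $u_{i,v}$ will be needed. First,

$$|ch_iu_{i,v}-g_{i+1}(vh_i)|\lesssim h_i,\qquad |u_{i,v}-u_{i,v'}|\lesssim1\ \text{ when }|v-v'|\lesssim1. \tag{8}$$

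This follows from the third spline fact, applied to $g_{i+1}-g_{i+1}(vh_i)$. Second, for $1\le i\le J$ and all $q,j$,

$$P(u_{i-1,q}=j\mid u_i)\lesssim1/M. \tag{9}$$

To see this, note that $\beta_{i-1,q}/(ch_{i-1})$ is a convex combination of boundedly many of the variables $Mu_{i,v}+M\xi_{i,v}$. One of the weights is bounded below, and $M\xi_{i,v}$ is uniform on $M$ consecutive integers.

*Step 3: Decomposing the jump.* Let

$$T_{-1}=\Phi\Big(\frac{t-g_0(z)}{ch_0}\Big),\qquad T_i=\Phi\Big(\frac{t-\hat g_i(z)}{ch_i}\Big)\quad(i\ge0).$$

Put $S_{-1}=\alpha(\mathbf 1\{t\ge g(z)\}-T_{-1})$. Put $S_i=\alpha(T_{i-1}-T_i)$ for $0\le i\le i^*$, and $S_i=0$ for $i>i^*$. Then

$$\sum_{i\ge-1}S_i=\alpha\mathbf 1\{t\ge g(z)\}-\alpha T_{i^*}. \tag{10}$$

By (8), the derivatives of $T_i$ of order $j\le\lceil p\rceil$ are $O(h_i^{-j})$. The same holds for $T_{-1}$ with $h_0$. Since $K_{i^*+1}\le1$, the Hölder norm of $\alpha T_{i^*}$ is $O(1/M)$.

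A *component* at level $i$ is a family of random small terms $(a_q)_{q\in\mathbb Z^k}$ with two properties. The term $a_q$ is a function of $(u_{i,v},\xi_{i,v})_{|v-q|\lesssim1}$, and it is supported within $O(h_i)$ of the point $(qh_i,ch_iu_{i,q})$. I identify a component with its sum $\sum_qa_q$. Let $\mathcal V_{q,j}$ be the finite set of values that $a_q$ can take when $u_{i,q}=j$.

- The component is *settled* if it depends only on $u_i$. By (8), each $\mathcal V_{q,j}$ then has boundedly many elements.
- It has *size* $s$ if always $\|a_q\|\lesssim s$.
- It has *cost* $K\ge1$ if the following fields form a realizable set at scale $h_i$:
$$K^{-1}\sum_{q,j}w_{q,j}a_{q,j},\qquad a_{q,j}\in\mathcal V_{q,j},\quad|w_{q,j}|\le1. \tag{11}$$
- It is *faint* if it has size $\eta h_i^\kappa$.
- It is *harmless* if it is faint, or if it has cost $K$ and size $\eta K^{-\kappa}$ for some $K\ge1$.

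The pinned sizes $[\cdot]$ start at $O(\bar\alpha)$. By (15), each operation below increases them by at most a constant factor, so only sizes need to be tracked.

For $0\le i\le i^*$, the functions $S_i(x)B(z/h_i-q)$ form a level $i$ component of size $s_i$. Their derivatives of order $j\le\lceil p\rceil$ are $O(\bar\alpha(M/h_i)^j)$. With $K=K_i$, the fields (11) therefore have Hölder norm $O(1/M)$. By Lemma B4(a) the component has cost $K_i$, and by (7) it is harmless. The same argument applies to its expectation over $\xi_i$.

Given $g_0$, the functions $S_{-1}(x)B(z/h_0-q)$ have mean zero and size $s_0$, and they depend only on nearby $\omega_{l,v}$. Lemmas B2(c) and B3 give

$$E_\omega e^{S_{-1}}\approx\mathcal E(\Gamma_{-1}), \tag{12}$$

where $\Gamma_{-1}$ contains only cumulants of order at least two. By (6), $s_0^2\lesssim\eta h_0^\kappa$. So $\Gamma_{-1}$ is a sum of boundedly many faint level $0$ components.

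*Step 4: Averaging over one layer.* I show by induction on $i=0,\dots,J$ that

$$E_{\xi_i}\big[\mathcal E(\Gamma_{i-1})\,e^{S_i}\big]\approx\mathcal E(\Gamma_i+R_i). \tag{13}$$

Here $\Gamma_i$ is a sum of boundedly many settled, harmless level $i$ components. The field $R_i$ depends only on $u_i$, and the possible values of $-R_i$ form a realizable set.

For $i\ge1$, regroup each component $(a_q)$ of $\Gamma_{i-1}$ as

$$A_{q'}=\sum_{q:\ \lfloor q/M\rfloor=q'}a_q .$$

This multiplies the size by at most $M^k$, so the terms remain small. Since $u_{i-1}$ is determined locally by $(u_i,\xi_i)$, the result is a level $i$ component.

Regrouping preserves a cost $K$. The elements of an old set $\mathcal V_{q,j}$ can occur in only boundedly many new sets $\mathcal V_{q',j'}$, because $q$ determines $q'$ and (8) gives $|j'-j/M|\lesssim1$. Every new field (11) is therefore a sum of boundedly many old ones, and Lemma B4(b) applies. For $i=0$, no regrouping is needed.

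Now $\Gamma_{i-1}+S_i$ is a sum of boundedly many level $i$ components. Each has

$$\text{size }\eta^{1/2}h_i^\kappa,\qquad\text{or else}\qquad\text{cost }K\text{ and size }\eta^{1/2}K^{-\kappa}. \tag{14}$$

Apply Lemmas B2 and B3 with $u_i$ fixed. The left side of (13) is then equivalent to $\mathcal E$ of a sum of joint cumulants of orders $1,\dots,Q$. Group these by the components involved and by the relative positions of their indices. This gives boundedly many settled level $i$ components, of two kinds.

*(i) Cumulants of order at least two.* Each is a fixed linear combination of expectations of products of at least two factors from (14). Some factors may be evaluated at independent copies of $\xi_i$.

If any factor is of the first type in (14), the cumulant is faint by (15).

Otherwise let $K$ be the product of the factors' costs. The cumulant has size $\eta K^{-\kappa}$. To find its cost, fix one of the boundedly many patterns of differences $(u_{i,q'+v}-u_{i,q'})_{|v|\lesssim1}$. Apply Lemma B4(c), indexed by the pairs $(q',j')$ at which this pattern can occur, to the factors divided by their costs. Its hypothesis is supplied by (11). Summing over patterns with Lemma B4(b) shows that the cumulant has cost $K$.

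In both cases the cumulant is harmless, and it is placed in $\Gamma_i$.

*(ii) Expectations.* The expectation of $S_i$ is harmless by Step 3. When $i=0$, the expectations of the faint components are faint. These are placed in $\Gamma_i$.

It remains to consider $EA_{q'}$ for $i\ge1$, where the old component $(a_q)$ is settled and has size $s$. This expectation is a combination of the elements of $O(M^d)$ old sets $\mathcal V_{q,j}$. Each set has boundedly many elements, and each element has weight $O(1/M)$ by (9). Their supports have bounded overlap, so (15) gives

$$\|EA_{q'}\|\lesssim M^{d/2}\,s/M=sM^\kappa .$$

Thus a faint component remains faint, and it is placed in $\Gamma_i$.

Suppose instead that the old component has cost $K$ and size $\eta K^{-\kappa}$. Let $K'=\max\{1,K/M\}$. A new field (11) formed with $K'$ gives each old element a weight $O(1/(MK'))=O(1/K)$. It is therefore a sum of boundedly many old fields (11). By Lemma B4(b), the new component has cost $K'$. If $K>M$, its size is $\eta(K/M)^{-\kappa}$, so it is harmless and is placed in $\Gamma_i$. If $K\le M$, it has cost one and is placed in $R_i$.

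Since $R_i$ is a sum of boundedly many components of cost one, the values of $-R_i$ form a realizable set. This proves (13).

*Step 5: The two priors.* By realizability, there are priors $\nu_i$ and $\nu_i^{u_i}$ on functions of Hölder norm $O(1/M)$ such that

$$\nu_i^{u_i}\approx\nu_i\,\mathcal E(-R_i).$$

The prior $\nu_i$ does not depend on the frontier.

Under the null prior, $E(y|x)=\sum_{i=0}^Jm_i(x)$, with independent $m_i\sim\nu_i$. Under the alternative prior, draw the frontier as in Step 2, then draw $m_i\sim\nu_i^{u_i}$ independently, and set

$$E(y|x)=\alpha\mathbf 1\{t\ge g(z)\}-\alpha T_{i^*}(x)+\sum_{i=0}^Jm_i(x).$$

In both cases the smooth part has Hölder norm $O(1/M)$. Take $y\in\{-1,1\}$, so that Assumption 3 holds by Hoeffding's lemma. Both priors are then supported on $\Theta$ for large $n$.

By (10), the alternative prior is the element

$$\pi=E\Big[e^{S_{-1}}\prod_{i=0}^Je^{S_i}\nu_i^{u_i}\Big].$$

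Average over $\omega$ using (12), and then over $\xi_0,\xi_1,\dots$ in turn. The factors $\nu_j^{u_j}$ with $j\ge i$, and $e^{S_j}$ with $j>i$, do not depend on $\xi_i$. Also, Lemma B2 gives $\mathcal E(\Gamma_i+R_i)\nu_i^{u_i}\approx\nu_i\mathcal E(\Gamma_i)$. Hence (13) yields, for each $i$,

$$\pi\approx\nu_0\cdots\nu_i\;E\Big[\mathcal E(\Gamma_i)\prod_{j>i}e^{S_j}\nu_j^{u_j}\Big].$$

At scale $h_J=1$ there is a single cube, and $\Gamma_J$ is a small term. So $\mathcal E(\Gamma_J)\approx1$ by Lemma B1(b). Therefore $\pi\approx\nu_0\cdots\nu_J$, which is the null prior.

The two mixtures are thus at total variation distance $o(1)$ in the Poisson experiment of Appendix B. Keep each point with probability $f_0(x)/\bar f$. This leaves a Poisson number of observations from (2), with mean $2n$. With probability tending to one there are at least $n$, and $n$ of them can be selected at random. The theorem follows. □

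**PROOF OF THEOREM 4:** Fix an integer $H$ and let $\alpha^{(l)}=(l/H)n^{-r-\delta/2}$ for $1\le l\le H$. The preceding proof gives priors $\pi^{(l)}\approx\nu^{(l)}$, where $\pi^{(l)}$ has jump $\alpha^{(l)}$ and $\nu^{(l)}$ has none. All their smooth parts have Hölder norm $o(1)$.

The $H$ priors $\pi^{(l)}\prod_{l'\ne l}\nu^{(l')}$ are supported on $\Theta$ for large $n$, and each is equivalent to $\prod_l\nu^{(l)}$. For large $n$, the events $\{|\check\tau-\alpha^{(l)}|\le n^{-r-\delta}\}$ are disjoint. So one of them has probability at most $1/H+o(1)$ under its own prior, uniformly in $\check\tau$. Letting $H\to\infty$ proves (a).

The difference $r_2-r_1$ has the sign of $p(d-2)-d$. Parts (b) and (c) now follow from Theorems 1 and 2. □

## B Lemmas

The reference experiment is a Poisson process on $[0,1]^d$ with intensity $2\bar fn$. Its points $x_i$ carry independent fair signs $y_i$. If the signs instead have conditional mean $F(x_i)$, the likelihood ratio is $\prod_i(1+y_iF(x_i))$.

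Following Ruelle (1969), consider measurable real functions on the finite subsets of $[0,1]^d$, with the product

$$(ab)(I)=\sum_{I'\subset I}a(I')\,b(I\setminus I').$$

This is a commutative algebra whose unit is the indicator of $I=\emptyset$. For $\lambda\ge1$, define

$$\mathcal L_\lambda(a)=\sum_{I\subset\text{sample}}\lambda^{|I|}a(I)\prod_{x_i\in I}y_i,\qquad \mathcal N_\lambda(a)=E|\mathcal L_\lambda(a)|,$$

with the expectation taken in the reference experiment. Call $a$ and $b$ *equivalent*, written $a\approx b$, if $\mathcal N_\lambda(a-b)\to0$ for each fixed $\lambda$, uniformly over any parameters involved.

A function $F$ on $[0,1]^d$ is identified with the element that equals $F(x)$ at $\{x\}$ and vanishes on all other sets. Then $e^F(I)=\prod_{x\in I}F(x)$. A prior $\nu$ is identified with $\int e^F\nu(dF)$. A product of priors is the law of a sum of independent draws, and $\mathcal L_1(\nu)$ is the likelihood ratio of the mixture. All priors used here have $\sup|F|=o(1)$, so $\mathcal N_\lambda(\nu)=1$ for large $n$.

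A *term* is an element $a$ that vanishes on $\emptyset$ and on sets with more than a constant number of points. It is *supported in $U$* if $a(I)=0$ unless $I\subset U$. Its *size* $\|a\|$ and *pinned size* $[a]$ are given by

$$\|a\|^2=\sum_{j\ge0}n^j\int a(\{x_1,\dots,x_j\})^2\,dx_1\cdots dx_j,\qquad[a]=\sup_{A\ne\emptyset}\|a(A\cup\cdot)\| .$$

Put $\|a\|_*=\|a\|+[a]$. A product of terms is a sum of boundedly many tensor products. This gives the first two of the inequalities

$$\|ab\|\lesssim\|a\|\|b\|,\quad[ab]\lesssim[a]\|b\|_*+\|a\|_*[b],\quad\Big\|\sum_ja_j\Big\|^2\lesssim\sum_j\|a_j\|^2,\quad\Big[\sum_ja_j\Big]\lesssim\max_j[a_j]. \tag{15}$$

The last two hold when each point lies in boundedly many of the supports.

With $\eta=n^{-\delta/3}$, call a term *small* if $\|a\|_*\lesssim\eta^{1/2}$. Let $1/h\le n$ be an integer. An *array at scale $h$* is a family of small terms supported in sets of diameter $O(h)$, such that each ball of radius $h$ meets boundedly many of these sets. The sum of an array is a *field* at scale $h$.

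Fix an integer $Q\ge2$ with $n^d\eta^{Q/2}\to0$, and let $\operatorname{Exp}(a)=\sum_{j=0}^Qa^j/j!$. For a grid cube $X$ of side $h$, let $\Lambda|_X$ be the restriction of $\Lambda$ to sets whose lexicographically first point lies in $X$. If $\Lambda$ is a field, these restrictions form an array. Define

$$\mathcal E_h(\Lambda)=\prod_X\operatorname{Exp}(\Lambda|_X).$$

**Lemma B1** *(a) $\mathcal N_\lambda(ab)\le\mathcal N_{2\lambda}(a)\,\mathcal N_{2\lambda}(b)$.*

*(b) For a term $a$ and fixed $j$ and $\lambda$, $E\mathcal L_\lambda(a)^{2j}\lesssim\|a\|_*^{2j}$.*

*(c) If $(a_l)$ is a union of boundedly many arrays, possibly at different scales, then $\mathcal N_\lambda(\prod_l(1+a_l))\lesssim1$.*

PROOF: (a) Color each sample point red or blue with equal probability. Evaluate $\mathcal L_{2\lambda}(a)$ on the red points and $\mathcal L_{2\lambda}(b)$ on the blue points. The average of their product over colorings is $\mathcal L_\lambda(ab)$. The two colored processes are independent. Each factor is obtained from its full-sample version by averaging over the signs of the other color, so Jensen's inequality gives the result.

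(b) The inequality of Bonami (1970) bounds the $L^{2j}$ norm of a polynomial of bounded degree in independent signs by a constant times its $L^2$ norm. Conditional on the points, the moment is therefore at most a constant times $(\sum_Ia(I)^2)^j$.

Expand this power as a sum over $(I_1,\dots,I_j)$, and fix one of the boundedly many patterns of coincidences among their points. By the multivariate Mecke formula (Last and Penrose 2017), the expected sum over distinct points is the corresponding integral against the intensity. Integrate first over the points that occur only in $I_j$, then over those that first occur in $I_{j-1}$, and so on. Each step contributes $O(\|a\|_*^2)$.

(c) Let $Y=\mathcal L_\lambda(a_l)$. Since $EY=0$,

$$E|1+Y|=1+2E(1+Y)_-\le1+2EY^{2j}=1+O(\eta^j).$$

Choose $j$ with $n^d\eta^j\to0$. Split the family into boundedly many classes, each with pairwise disjoint supports. Within a class, $\mathcal L_\lambda$ of the product is the product of the independent variables $1+\mathcal L_\lambda(a_l)$. There are $O(n^d)$ of them, so its $L^1$ norm is $1+o(1)$. Combine the classes using (a). □

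By part (a), equivalence is preserved under multiplication by a prior or by a product of the kind in (c). It is also preserved under averaging.

A *replacement* exchanges boundedly many factors of such a product for others, where the two sub-products differ by $O(\eta^{Q/2})$ in $\|\cdot\|_*$. By Lemma B1, a replacement changes the whole product by $O(\eta^{Q/2})$ in every $\mathcal N_\lambda$. Hence $O(n^d)$ replacements preserve equivalence. The basic example exchanges $\operatorname{Exp}(a)\operatorname{Exp}(b)$ for $\operatorname{Exp}(a+b)$, with $a$ and $b$ small.

**Lemma B2** *(a) If $\Lambda$ is the sum of an array $(a_l)$ at scale $h$, then $\prod_l\operatorname{Exp}(a_l)\approx\mathcal E_h(\Lambda)$. In particular, $\mathcal E_h(\Lambda)\mathcal E_h(\Lambda')\approx\mathcal E_h(\Lambda+\Lambda')$.*

*(b) If $\Lambda$ is a field at both scales $h$ and $Mh$, with $M$ an integer, then $\mathcal E_h(\Lambda)\approx\mathcal E_{Mh}(\Lambda)$.*

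*(c) If a function $F$ is a field at scale $h$, then $e^F\approx\mathcal E_h(F)$.*

PROOF: (a) Split each $a_l$ into its boundedly many restrictions $a_l|_X$. Then merge the restrictions that belong to the same cube. This takes $O(h^{-d})$ replacements.

(b) Within each cube $X'$ of side $Mh$, merge the terms $\Lambda|_X$ one at a time. Every partial sum is a restriction of $\Lambda|_{X'}$ and is therefore small. At each stage the factors come from two arrays, so each merger is a replacement.

(c) We have $e^F=\prod_Xe^{F|_X}$. By orthogonality of products of signs,

$$E\mathcal L_\lambda\big(e^{F|_X}-\operatorname{Exp}(F|_X)\big)^2=\sum_{j>Q}\frac{(2\bar f\lambda^2\|F|_X\|^2)^j}{j!}\lesssim\eta^{Q}.$$

Exchange the factors one at a time. Those not yet exchanged multiply to a prior, so Lemma B1 applies at each stage. □

In view of (b), the subscript on $\mathcal E$ is dropped.

**Lemma B3** *Let $(a_l)$ be a random array at scale $h$ whose supporting sets are not random. Suppose it is a function of independent variables $(\xi_v)$. Suppose each term depends on boundedly many of them, and terms that share a variable are supported within $O(h)$ of each other. Then*

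$$E\,\mathcal E\Big(\sum_la_l\Big)\approx\mathcal E\Big(\sum_{j=1}^Q\frac1{j!}\sum_{l_1,\dots,l_j}\operatorname{cum}(a_{l_1},\dots,a_{l_j})\Big),$$

*where joint cumulants are computed in the algebra. A cumulant vanishes unless its arguments are supported within $O(h)$ of each other.*

PROOF: A joint cumulant vanishes when its arguments split into two independent groups. This gives the last statement.

Let $\Lambda=\sum_la_l$. For a set $V$ of variables, let $E_V$ average over $V$ with the other variables fixed. Define $\Lambda_j^V$ by the formal power series identity

$$\sum_{j\ge1}\tau^j\Lambda_j^V=\log E_V\exp(\tau\Lambda).$$

For $j\le Q$, $\Lambda_j^V$ is a sum of conditional joint cumulants, each of norm $O(\eta^{j/2})$ in $\|\cdot\|_*$, and these form an array. So $\Lambda^V=\sum_{j\le Q}\Lambda_j^V$ is a field. It equals $\Lambda$ when $V$ is empty. It equals the field in the lemma when $V$ contains all the variables.

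Take $v\notin V$ and write $\Lambda_j^V=A_j+G_j$. Here $A_j$ collects the boundedly many cumulants that have an argument depending on $\xi_v$. Since $G_j$ does not depend on $\xi_v$, we get $\Lambda_j^{V\cup\{v\}}=\bar A_j+G_j$, where

$$\sum_j\tau^j\bar A_j=\log E_v\exp\Big(\sum_j\tau^jA_j\Big).$$

Let $A$, $\bar A$ and $G$ be the sums over $j\le Q$. In $E_v\operatorname{Exp}(A)-\operatorname{Exp}(\bar A)$, all contributions of order at most $Q$ in $\tau$ cancel. So this difference has norm $O(\eta^{Q/2})$.

One replacement turns $\mathcal E(G+A)$ into $\mathcal E(G)\operatorname{Exp}(A)$, and similarly for $\bar A$. Therefore

$$\mathcal N_\lambda\big(E_v\mathcal E(\Lambda^V)-\mathcal E(\Lambda^{V\cup\{v\}})\big)\lesssim\eta^{Q/2},$$

uniformly in the remaining variables. Summing over the $O(n^d)$ variables completes the proof. □

Let $M\to\infty$ be as in Appendix A. Call a set $\mathcal R$ of fields at scale $h$ *realizable* if there are priors $\nu$ and $(\nu_\Lambda)_{\Lambda\in\mathcal R}$, all on functions of Hölder norm $O(1/M)$, such that

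$$\nu_\Lambda\approx\nu\,\mathcal E(\Lambda)\qquad\text{uniformly over }\Lambda\in\mathcal R .$$

The same *background* $\nu$ must serve for every $\Lambda$.

**Lemma B4** *(a) A set of fields that are functions of Hölder norm $O(1/M)$ is realizable.*

*(b) Subsets of realizable sets are realizable, and so are sums of boundedly many realizable sets at the same scale. A set that is realizable at scale $h$, and consists of fields at scale $Mh$, is realizable at scale $Mh$.*

*(c) Let $1\le j\le Q$. For each index $X$, let $a_{1,X},\dots,a_{j,X}$ be jointly distributed random small terms taking finitely many values. Suppose they are supported in a fixed set $U_X$, where the $U_X$ satisfy the conditions for an array at scale $h$. Suppose that for each $l\le j$ the set of all fields $\sum_Xw_Xa_{l,X}$ is realizable, where $|w_X|\le1$ and the value of $a_{l,X}$ is chosen freely for each $X$. Put $b_X=E[a_{1,X}\cdots a_{j,X}]$. Then $\{\sum_Xw_Xb_X:|w_X|\le1\}$ is realizable.*

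PROOF: (a) Take $\nu=1$ and $\nu_F=e^F$, and use Lemma B2(c).

(b) Multiply the corresponding priors and use Lemma B2(a) and (b).

(c) Fix $X$ and drop it from the notation. Let $\mathbf a$ be the vector of $jQ$ terms formed by $Q$ independent copies of $(a_1,\dots,a_j)$. Let $\zeta$ be an independent random vector on the grid $\Omega=\{0,1/Q,\dots,1\}^{jQ}$. In multi-index notation,

$$E\operatorname{Exp}(\zeta\cdot\mathbf a)=\sum_{|\gamma|\le Q}\frac{E[\zeta^\gamma]}{\gamma!}\,E[\mathbf a^\gamma]. \tag{16}$$

Let $G$ be the value of (16) when $\zeta$ is uniform on $\Omega$. Then $G-1$ is a small term.

For a constant $\rho\in(0,1)$ and $|w|\le1$, expand $G\,(\operatorname{Exp}(\rho wb)-1)$. The result is a linear combination of products of mixed moments of $(a_1,\dots,a_j)$. Its coefficients are $O(\rho)$, and it has no constant term. Products of total order greater than $Q$ have norm $O(\eta^{Q/2})$. A product of total order at most $Q$ has at most $Q$ factors. By assigning these to different copies, it can be written as $E[\mathbf a^\gamma]$ with $1\le|\gamma|\le Q$.

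The monomials of degree at most $Q$ are linearly independent on $\Omega$, and the uniform distribution gives every point positive mass. So any sufficiently small change in its moments of orders $1,\dots,Q$ is achieved by another probability distribution on $\Omega$. Fix $\rho$ small enough, with $1/\rho$ an integer. By (16), for each $|w|\le1$ there is a distribution $\mu_w$ for $\zeta$, with $\mu_0$ uniform, such that

$$\big\|E\operatorname{Exp}(\zeta\cdot\mathbf a)-G\operatorname{Exp}(\rho wb)\big\|_*\lesssim\eta^{Q/2}. \tag{17}$$

Now draw $(\mathbf a_X,\zeta_X)$ independently across $X$, with $\zeta_X\sim\mu_{w_X}$. By the hypothesis and part (b), all values of the field $\Lambda=\sum_X\zeta_X\cdot\mathbf a_X$ lie in one realizable set that does not depend on $w=(w_X)$. Let $\nu$ be its background. The finite mixture $\nu'_w=E\,\nu_\Lambda$ is a prior on functions of Hölder norm $O(1/M)$. By Lemma B2(a), independence, and (17),

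$$\nu'_w\approx\nu\prod_XE\operatorname{Exp}(\zeta_X\cdot\mathbf a_X)\approx\nu\prod_XG_X\prod_X\operatorname{Exp}(\rho w_Xb_X)\approx\nu'_0\;\mathcal E\Big(\rho\sum_Xw_Xb_X\Big).$$

So the fields $\rho\sum_Xw_Xb_X$ are realizable with background $\nu'_0$. Adding $1/\rho$ copies of this set, by part (b), completes the proof. □
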